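# NONMANIPULABLE CALIBRATION AND MERGING

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster submits a complete forecasting rule for a finite-state process. An inspector, who reads the whole rule but does not know the true distribution, selects one next-period checking rule and compares forecasted probabilities with empirical frequencies. Any forecast that merges to the truth passes such a test almost surely.

This paper constructs a test of this kind that an ignorant forecaster cannot manipulate. However he randomizes, there is a sequence of states along which, almost surely, infinitely many events are checked, each was given probability at most 1/2, and they occur with limiting frequency one. The paper also proves an equivalence. Suppose the truth is known only to satisfy closed, history-by-history restrictions on next-period probabilities. Then every Borel test of this kind can be passed in ignorance if and only if one forecast merges to all processes satisfying the restrictions.

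## 1. Introduction

Kalai, Lehrer and Smorodinsky (1996), henceforth KLS, prove that a forecast merges to the true distribution exactly when it passes every short-run checking rule. The rule with which they expose a bad forecast is built from two objects, the forecast and the truth. They remark that their checker may be assumed to know the first. He does not know the second. This leaves two questions: (1) Can a checker who knows only the forecasting rule choose a checking rule that exposes an ignorant but strategic forecaster? (2) If the forecaster has partial knowledge, how much does he need in order to be safe from every such checker?

We call a Borel assignment of one short-run checking rule to each forecasting rule an *inspection*. The forecaster knows the inspection and may draw his forecasting rule at random. The inspector sees the rule that was drawn, but neither the lottery nor the truth.

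Theorem 1 answers the first question with an explicit inspection. For every lottery there is a sequence of states on which, with probability one, the frequency of the checked events exceeds their average forecast by at least 1/2 in the limit. With two states this margin is the largest possible. Theorem 2 extends the result to any two separated regimes that disagree infinitely often. A corollary shows that ignorance can be exposed even if the truth is known to be a stationary ergodic binary process.

Theorem 3 answers the second question for *rectangular* classes of processes, those defined by a closed restriction on next-period probabilities at each history. For such a class,

$$
\begin{array}{c}\text{one forecast merges}\\ \text{to every member}\end{array}
\quad\Longleftrightarrow\quad
\begin{array}{c}\text{every inspection can be passed without}\\ \text{knowing which member is true.}\end{array}
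$$

Thus the equivalence of merging and calibration has a counterpart in which the checker does not know the truth and the forecaster is strategic.

### The Manipulability of Calibration

Oakes (1985) showed that a deterministic forecaster is miscalibrated on some sequence, and Belot (2013) that he is miscalibrated on a residual set. Randomization reverses this conclusion. Foster and Vohra (1998) obtain naive calibration on every sequence. Lehrer (2001) and Sandroni, Smorodinsky and Vohra (2003) do the same for countably many checking rules fixed in advance. Shmaya (2008) shows that any Borel test that passes the truth, and uses only the forecasts made along the realized path, can be manipulated; see also Olszewski and Sandroni (2008). Feinberg and Lambert (2015) give a nonmanipulable test based on calibration, at the price of failing a correct forecaster for a meager set of true distributions.

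Our test keeps the usual comparison of frequencies with forecasts, and it passes every correct forecast almost surely. It escapes the manipulability theorems because the dates of the checks depend on what the forecaster would say after histories that have not occurred.

### Nonmanipulable Tests

The closest earlier results are those of Dekel and Feinberg (2006), who assume the continuum hypothesis, and Olszewski and Sandroni (2009), who do not. They also let the tester read the entire forecasting rule, and they obtain nonmanipulable tests that pass the truth. Olszewski and Sandroni show that such a test can be a likelihood test.

These are not calibration tests, and they need not pass a forecast that merges to the truth. For example, the forecast that is always certain of state 0 merges to the independent process in which state 1 has probability $1/(t+1)$ at time $t$. The Olszewski–Sandroni test built on the eventually zero sequences rejects it almost surely. An inspection cannot reject on the strength of vanishing errors. It must name, in advance, dates on which the forecast is wrong by a fixed amount on average.

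We borrow one idea from Olszewski and Sandroni (2009): thresholds are fitted to the speed at which a tail probability vanishes, and nature waits until the thresholds of most forecasts in the lottery have been passed. The trade-off between false alarms and delay is familiar from change-point detection (Lorden (1971)). The new step is to check just before the forecaster would announce a change.

### Testing and Learning

Pomatto, Al-Najjar and Sandroni (2014) connect the existence of nonmanipulable tests with strong merging. Noguchi (2015) characterizes, by conditioning rules, the classes to which one forecast can merge. Sandroni and Shmaya (2013, Section 5) observe that, for tests based on realized forecasts, the ability to learn a class and the ability to pass its tests differ in both directions. Theorem 3 identifies tests for which, on rectangular classes, the two abilities coincide.

## 2. Forecasts and Inspections

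Let $\Omega$ be a finite set of at least two states. An outcome is a sequence $\omega^\infty=(\omega_1,\omega_2,\ldots)$, and $\omega^t$ is its history of length $t$. Let $H$ be the set of histories.

A *rule* $f$ specifies a distribution $f(\cdot|h)\in\Delta(\Omega)$ for every $h\in H$. The set of rules, $\mathcal M=\Delta(\Omega)^H$, is convex, and it is compact and metrizable in the product topology. A rule induces a distribution on $\Omega^\infty$, and a continuation distribution after each history. We use the same letter for these, and write $f(h)$ for the probability of $h$. Both forecasts ($f,g$) and true processes ($\mu,\nu$) are rules.

For $p,p'\in\Delta(\Omega)$ let $\|p-p'\|=\max_{B\subset\Omega}|p(B)-p'(B)|$, and let $\|f-\mu\|_h=\|f(\cdot|h)-\mu(\cdot|h)\|$.

**Definition 1** (Kalai and Lehrer (1994)): $f$ *merges* to $\mu$ if $\|f-\mu\|_{\omega^t}\to0$, $\mu$-almost surely.

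**Definition 2** (KLS): A *short-run checking rule* $(C,D)$ specifies for each history a decision $C(h)\in\{0,1\}$ whether to check, and an event $D(h)\subset\Omega$. For a forecast $f$, put

$$
N_T=\sum_{t<T}C(\omega^t),\qquad
S_T=\sum_{t<T}C(\omega^t)\big[I(\omega_{t+1}\in D(\omega^t))-f(D(\omega^t)|\omega^t)\big].
$$

The forecast *passes* at $\omega^\infty$ if $N_T$ is bounded or $S_T/N_T\to0$. Otherwise it *fails*.

We say that it fails *by margin* $c>0$ if $N_T\to\infty$ and $\liminf S_T/N_T\ge c$.

Theorem 1 of KLS states that $f$ merges to $\mu$ if and only if it passes each short-run checking rule $\mu$-almost surely. We use only the "only if" part, which is due to Dawid (1982, 1985), and refer to it as Dawid's theorem. It applies in particular to $f=\mu$.

**Definition 3:** An *inspection* assigns to each $f\in\mathcal M$ a short-run checking rule $(C_f,D_f)$, such that $C_f(h)$ and $D_f(h)$ are Borel functions of $f$ for every $h$. The forecast $f$ is judged by $(C_f,D_f)$.

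By Dawid's theorem, every inspection almost surely passes every forecast that merges to the truth.

**Definition 4:** A *random forecast* is a Borel probability measure $\zeta$ on $\mathcal M$.

If the truth is $\mu$, the pair $(f,\omega^\infty)$ has distribution $\zeta\times\mu$. A forecaster who randomizes in every period is represented by performing all his randomizations at the outset.

## 3. Nonmanipulable Inspections

**Theorem 1:** There is an inspection that checks only events of forecasted probability at most 1/2, and that has the following properties for every random forecast $\zeta$.

(i) There is an outcome at which, for $\zeta$-almost every $f$, infinitely many events are checked and the fraction of them that occur tends to 1.

(ii) On a residual set of outcomes, $\zeta$-almost every $f$ fails.

In (i) the forecast fails by margin 1/2. With two states no larger margin is possible, since the constant forecast $(1/2,1/2)$ always has $|S_T|\le N_T/2$. The following example illustrates the idea and is not used in the proof.

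**Example 1:** Rain falls independently with a small probability $q$, except in occasional long wet spells. A forecaster announces rain at time $t$ once it has rained for $\ell(t)$ consecutive days. If chance alone produces infinitely many announcements, the inspector checks on those days and usually finds them dry.

Suppose instead that the forecaster is cautious, with $\sum_t q^{\ell(t)}<\infty$. Then $\sum_t q^{\ell(t)-m(t)}<\infty$ for some $m(t)\to\infty$. The inspector can therefore start checking for rain $m(t)$ days ahead of the forecaster and still be misled by chance only finitely often. In a late wet spell he records many rainy days that were forecast to be dry.

### 3.1 Two Regimes

Theorem 1 and the results of Section 4 rest on one construction. Given rules $\mu^0,\mu^1$, call $h$ a *fork* if $\mu^0(\cdot|h)\ne\mu^1(\cdot|h)$. Let $h_1,h_2,\ldots$ be the successive forks along the outcome. We refer to $h_j$ as fork $j$.

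For $x\in[0,1]^{\mathbb N}$, let $\mu^x$ be the rule that uses $(1-x_j)\mu^0(\cdot|h_j)+x_j\mu^1(\cdot|h_j)$ at fork $j$, and the common distribution elsewhere. For a number $q$, the rule $\mu^q$ corresponds to the constant sequence.

**Definition 5:** Let $d>0$. The pair $(\mu^0,\mu^1)$ is *$d$-separated* if $\|\mu^0-\mu^1\|_h\ge d$ at every fork, and $\mu^{1/2}$-almost every outcome has infinitely many forks.

There are then infinitely many forks almost surely under every $\mu^x$, because $\mu^x(h)\le2^j\mu^{1/2}(h)$ when $h$ has passed through at most $j$ forks.

At a fork $h$, define

$$
B(h)=\{s:\mu^1(s|h)>\mu^0(s|h)\},\qquad a(h)=\mu^0(B(h)|h),\qquad b(h)=\mu^1(B(h)|h).
$$

Then $b(h)-a(h)\ge d$. Given an inspection, let $\pi_f(h)$ be the larger of $\mu^0(D_f(h)|h)$ and $\mu^1(D_f(h)|h)$.

**Theorem 2:** For every $d$-separated pair there is an inspection with the following properties. It checks only at forks, the checked event is $B(h)$ or its complement, and at every check

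$$
f(D_f(h)|h)\le\pi_f(h)-d/2. \tag{1}
$$

For every random forecast $\zeta$ there is $x\in\{0,1\}^{\mathbb N}$ such that, $\zeta\times\mu^x$-almost surely,

$$
N_T\to\infty\quad\text{and}\quad\frac1{N_T}\sum_{t<T}C_f(\omega^t)\big[I(\omega_{t+1}\in D_f(\omega^t))-\pi_f(\omega^t)\big]\to0. \tag{2}
$$

In particular, $f$ almost surely fails by margin $d/2$. Any finite initial segment of $x$ may be prescribed.

If the distance at every fork is exactly $d$, the margin is optimal. Indeed, the forecast $\mu^{1/2}$ is then always within $d/2$ of $\mu^x$, and Dawid's theorem applies to $\mu^x$. An example is a process that in each period tosses one of two known coins.

We first describe the inspection. The proof then has two steps: the inspector is rarely misled while nature stays near $\mu^0$, and he has checked many times by the end of a late spell of $\mu^1$.

### 3.2 The Inspection

Fix $f$. Let $s_j$ be the state that follows $h_j$, and put

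$$
Y_j=\frac{I(s_j\in B(h_j))-a(h_j)}{b(h_j)-a(h_j)}.
$$

Given $h_j$, the variable $Y_j$ has mean $x_j$ under $\mu^x$ and ranges in an interval of length at most $1/d$. By the strong law for bounded martingale differences,

$$
\text{the average of }Y_i-x_i\text{ over }j/2\le i<j\text{ tends to }0,\quad\mu^x\text{-almost surely.} \tag{3}
$$

Call fork $j\ge2$ *high* if the average of $Y_i$ over $j/2\le i<j$ exceeds 1/2. Call a fork $h$ an *alarm* if $f(B(h)|h)\ge(a(h)+b(h))/2$. Whether fork $j$ is high, or an alarm, is determined by $h_j$.

The inspector keeps a succession of *watches*, the first of which opens at fork 1. A watch that opens at fork $i$ closes at the first fork $\tau\ge i$ that is high or an alarm, and the next watch opens at fork $2\tau$. If there is no such fork, $\tau=\infty$ and no further watch opens.

Consider a watch that opens at $h_i$. For $m\ge1$, let $k_m$ be the least integer $k\ge m$ such that

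$$
\mu^q(k<\tau<\infty\,|\,h_i)\le2^{-i-m}m^{-3}q^m\quad\text{for all }q\in Q_i=\{1/4,1/5,\ldots,1/(i+3)\}. \tag{4}
$$

It exists because the events on the left decrease to the empty set. For $i\le j<\tau$, define

$$
y_{j,m}=\mu^1(\tau\le j+m\,|\,h_j),\qquad w_j=\min\Big\{1,\sum_{m:\,k_m\le j}m^2y_{j,m}\Big\}. \tag{5}
$$

There are two kinds of checks.

* At a fork $j$ with $i\le j<\tau$, the inspector checks $B(h_j)$ if $\lfloor w_i+\cdots+w_j\rfloor>\lfloor w_i+\cdots+w_{j-1}\rfloor$. We call this check a *warning*.
* At the closing fork $\tau$, he checks the complement of $B(h_\tau)$ if $h_\tau$ is an alarm.

Since $w_j\le1$, the number of warnings in a watch is the integer part of its total weight $\sum_jw_j$.

A warning occurs at a fork that is not an alarm, and there $\pi_f=b$. A closing check occurs at an alarm, and there $\pi_f=1-a$. In both cases (1) holds.

The set of $f$ for which a given fork is an alarm is closed. Each probability in (4) and (5) is therefore a countable sum of constants times indicators of Borel sets of forecasts. So the construction defines an inspection.

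We will use one comparison between the regimes. The event $\{\tau\le j+m\}$ is decided by $h_{j+m}$, and $\mu^q(\cdot|h)\ge q\mu^1(\cdot|h)$ at each of the $m$ forks passed on the way from $h_j$. Hence, for $q>0$,

$$
y_{j,m}\le q^{-m}\mu^q(\tau\le j+m\,|\,h_j). \tag{6}
$$

**Lemma 1:** If a watch opens at $h_i$ and $q\in Q_i$, the $\mu^q(\cdot|h_i)$-probability that it contains a warning is at most $2^{-i}$.

**Proof:** Take expectations under $\mu^q(\cdot|h_i)$. For each $m$, (6) and (4) give

$$
\begin{aligned}
E\sum_{j\ge i}I(k_m\le j<\tau)\,y_{j,m}
&\le q^{-m}\sum_{j\ge k_m}\mu^q(j<\tau\le j+m\,|\,h_i)\\
&\le q^{-m}\,m\,\mu^q(k_m<\tau<\infty\,|\,h_i)\le2^{-i-m}m^{-2}.
\end{aligned}
$$

Multiplying by $m^2$ and summing over $m$, the expected total weight is at most $2^{-i}$. A warning requires total weight at least 1. ■

**Lemma 2:** Fix $f$ and a sequence $z\in[0,1]^{\mathbb N}$ that is eventually equal to some $q\in(0,1/4]$. Let $z(n)$ agree with $z$ before coordinate $n$ and equal 1 from $n$ on. For every $m$,

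$$
\mu^{z(n)}(\text{fewer than }m\text{ checks are made before fork }2n)\to0\quad\text{as }n\to\infty.
$$

**Proof:** Fix an integer $M\ge m$. Consider the following two conditions on $h_n$.

(A) At least $m$ checks were made before fork $n$.

(B) Some watch has $i\le n<\tau$, $k_M\le n$ and $y_{n,M}\le1/M$.

We claim that, $\mu^z$-almost surely, one of them holds for all large $n$. By (3), only finitely many forks are high. If there are infinitely many watches, all but finitely many therefore close at an alarm, and (A) eventually holds.

Otherwise some watch never closes. Apply Lévy's zero-one law to the event that a watch opens at a given history and later closes, for each of the countably many histories. For the watch that never closes, it gives $\mu^z(\tau<\infty|h_n)\to0$. For large $n$ we have $\mu^z(\cdot|h_n)=\mu^q(\cdot|h_n)$, so (6) yields $y_{n,M}\to0$. Thus (B) eventually holds, which proves the claim.

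The distribution of $h_n$ is the same under $\mu^z$ and $\mu^{z(n)}$. So the $\mu^{z(n)}$-probability that (A) or (B) holds tends to 1. Condition on a fork $h_n$ satisfying (B). The continuation has distribution $P=\mu^1(\cdot|h_n)$, and we bound three probabilities.

First, $P(\tau\le n+M)=y_{n,M}\le1/M$.

Second, the average of $Y_n,\ldots,Y_{2n-1}$ has mean 1 and variance at most $1/(4d^2n)$. If $\tau>2n$, fork $2n$ is not high. By Chebyshev's inequality, $P(\tau>2n)\le1/(d^2n)$.

Third, let $F=\{n+M<\tau<\infty,\ w_n+\cdots+w_{\tau-1}<M\}$. For $j\ge n$, let

$$
E_j=\{j<\tau,\ w_j<1,\ w_n+\cdots+w_j<M\}.
$$

This event is determined by $h_j$, and on it (5) gives $y_{j,M}\le w_j/M^2$. Also $\sum_jI(E_j)w_j\le M$. On $F$, at least one of the $M$ weights $w_{\tau-M},\ldots,w_{\tau-1}$ is less than 1, so $E_j\cap\{\tau\le j+M\}$ occurs for some $j$. Therefore

$$
P(F)\le\sum_{j\ge n}E\big[I(E_j)\,y_{j,M}\big]\le M^{-2}\,E\sum_{j\ge n}I(E_j)w_j\le1/M.
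$$

Outside these three events, the watch contains at least $M$ warnings, all before fork $2n$. The limit superior of the probability in the lemma is thus at most $2/M$. Since $M$ is arbitrary, the lemma follows. ■

**Proof of Theorem 2:** It remains to establish (2). Fix $\zeta$. We build a sequence $z\in[0,1]^{\mathbb N}$ that begins with the prescribed segment and continues in rounds. Let $l_1$ be the first free coordinate, and let $q_r=1/(r+3)$. In round $r$ we choose $n_r>l_r$ and set

$$
z_j=q_r\ \text{ for }l_r\le j<n_r,\qquad z_j=1\ \text{ for }n_r\le j<2n_r,\qquad l_{r+1}=2n_r.
$$

By Lemma 2 and bounded convergence, $n_r$ can be chosen so that the $\zeta\times\mu^z$-probability of fewer than $r^2$ checks before fork $2n_r$ is at most $2^{-r}$. Later rounds do not affect this probability. By the Borel–Cantelli lemma, almost surely

$$
\text{at least }r^2\text{ checks are made by the end of round }r,\text{ for all large }r. \tag{7}
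$$

We next show that almost surely only finitely many warnings occur in the intervals $[l_r,n_r)$. By (3), fork $l_r=2n_{r-1}$ is high for all large $r$, so no earlier watch stays open past it. A warning in $[l_r,n_r)$ must then belong to a watch that opened at some fork $i$ in that interval. Since $i\ge r$, we have $q_r\in Q_i$, and the process follows $\mu^{q_r}$ from fork $i$ until fork $n_r$. By Lemma 1, the probability that a watch opens at fork $i$ and gives a warning before fork $n_r$ is at most $2^{-i}$. The Borel–Cantelli lemma applies again.

Each interval $[n_r,2n_r)$ contains at most one closing check, because successive closing indices at least double.

Call a check exceptional if it lies in the prescribed segment, is a warning in some $[l_r,n_r)$, or is a closing check in some $[n_r,2n_r)$. Almost surely, the number of exceptional checks through round $r$ is at most $r+O(1)$. By (7), at least $(r-1)^2$ checks precede round $r$ when $r$ is large. So the fraction of checks that are exceptional tends to 0.

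At every other check in round $r$ we have $|\mu^z(D_f(h)|h)-\pi_f(h)|\le q_r$. The average of this difference over all checks therefore tends to 0. Dawid's theorem, applied to $\mu^z$ and to each rule $(C_f,D_f)$, now gives (2) almost surely under $\zeta\times\mu^z$.

Finally, $\mu^x(h)$ is affine in each coordinate $x_j$. So the distribution $\mu^z$ is the mixture of the distributions $\mu^x$ obtained by drawing independent $x_j\in\{0,1\}$ with means $z_j$. By Fubini's theorem, almost every such $x$ has the required property. ■

**Proof of Theorem 1:** Single out one state and call it 1. At every history, let $\mu^1$ select this state and let $\mu^0$ be uniform on the others. The pair is 1-separated, every history is a fork, and $\pi_f=1$ at every check. By (1), checked events have forecasted probability at most 1/2. By (2) and Fubini's theorem, $\mu^x$-almost every outcome has property (i).

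Any given history has positive $\mu^x$-probability for a suitable initial segment of $x$. So the outcomes with property (i) are dense. Let $O_m$ be the set of outcomes at which

$$
\zeta\{f:\ N_T\ge m\text{ and }S_T>N_T/3\text{ for some }T\}>1-2^{-m}.
$$

If this inequality holds at an outcome, it holds with $T$ restricted to a finite range, so $O_m$ is open. It contains every outcome with property (i), so it is dense. At each outcome in $\bigcap_mO_m$, the Borel–Cantelli lemma shows that $\zeta$-almost every $f$ fails. ■

The process that exposes the forecaster can also be taken stationary. The device of hiding new information in rare long blocks follows the negative results on prediction of Bailey (1976) and Ryabko (1988).

**Corollary 1:** Let $\Omega=\{0,1\}$. There is an inspection such that, for every random forecast $\zeta$, there is a stationary ergodic $\mu$ under which the forecast fails by margin 1/2, $\zeta\times\mu$-almost surely.

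**Proof:** For $x\in\{0,1\}^{\mathbb N}$, concatenate independent blocks of the form

$$
0x_10\;\,0x_20\;\cdots\;0x_n0\;\,11,
$$

where $n\ge1$ has probability $2^{-n}$. The history determines the distribution of the next state, without reference to $x$, except when some $x_j$ is about to appear for the first time. These first appearances occur in order, and there are infinitely many. So this process is $\mu^x$ for a 1-separated pair; at histories consistent with no $x$, let the two rules agree.

The blocks are i.i.d. with finite mean length, so the process has a stationary ergodic version. The word 11 occurs only at the end of a block. Hence, given the history $u$ that ends with the first occurrence of 11, the stationary version continues as $\mu^x$.

The inspector waits for $u$ and then applies the inspection of Theorem 2 to the continuation forecast $f_u(\cdot|h)=f(\cdot|uh)$. Given $\zeta$, let $\zeta'$ be a mixture, with positive weights on all the countably many $u$, of the distributions of $f_u$. The sequence $x$ that Theorem 2 provides for $\zeta'$ works for every $u$. ■

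## 4. Merging and Inspections

We now let the forecaster know that the truth belongs to a given class.

**Definition 6:** A class $\mathcal P\subset\mathcal M$ is *rectangular* if there are nonempty closed sets $K(h)\subset\Delta(\Omega)$ such that $\mathcal P=\{\mu:\mu(\cdot|h)\in K(h)\text{ for all }h\}$.

For instance, consider a two-player repeated game with finite action sets and perfect monitoring. A player who knows his own behavior strategy, and nothing about his opponent's, faces a rectangular class.

**Example 2:** Let $\Omega=\{0,1\}$. State 1 is known to be absorbing, and nothing is known about the probabilities of entering it. The forecast that the last state will repeat merges to every member of this class. Indeed, if the outcome $(0,0,\ldots)$ has positive probability, the entry probabilities tend to 0. So one forecast can merge to a whole class even though the sets $K(h)$ need not shrink along the realized outcome.

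By the *average* of two rules we mean their average history by history.

**Theorem 3:** For a rectangular class $\mathcal P$, the following are equivalent.

(a) Some forecast merges to every $\mu\in\mathcal P$.

(b) For every inspection and every $\varepsilon>0$, there is a random forecast $\zeta$ that passes with $\zeta\times\mu$-probability at least $1-\varepsilon$ for every $\mu\in\mathcal P$.

(c) For all $\nu^0,\nu^1\in\mathcal P$, the rule $\nu^0$ merges to the average of $\nu^0$ and $\nu^1$.

The proof extracts a separated pair from any class that violates (a), and then applies Theorem 2. We need two auxiliary facts. The first is a pathwise form of the closure of property (a) under countable unions, which follows from Noguchi (2015). We prove it by the fixed-point method of Kakade and Foster (2004) and Vovk, Takemura and Shafer (2005).

**Lemma 3:** For any forecasts $g_1,g_2,\ldots$ there is a forecast $f$ such that, for every $\mu$ and $\mu$-almost surely,

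$$
\limsup_t\|f-\mu\|_{\omega^t}\le2\inf_i\limsup_t\|g_i-\mu\|_{\omega^t}.
$$

**Proof:** Enumerate by $k=1,2,\ldots$ the quadruples $(i,B,c,\eta)$ with $B\subset\Omega$ and with rational $c\in(0,1)$ and $\eta\in(0,1/2)$. Put $\varphi_k(h,p)=\max\{0,g_i(B|h)-p(B)-c\}$. We define $f$ and positive numbers $W_k(h)$ recursively, starting from $W_k=2^{-k}$ at the empty history. With $p=f(\cdot|h)$, let

$$
W_k(hs)=W_k(h)\big[1+\eta\,\varphi_k(h,p)\,(I(s\in B)-p(B))\big].
$$

Suppose $\sum_kW_k(h)\le1$. The change $u_s(p)$ in this sum when $s$ occurs is continuous in $p$, and $\sum_sp_su_s(p)=0$. Choose $f(\cdot|h)$ to be a Brouwer fixed point of the map

$$
p\mapsto\frac{p+u^+(p)}{1+\sum_su_s^+(p)}.
$$

At a fixed point, $u_s^+=p_s\sum_{s'}u_{s'}^+$ for all $s$. Together with $\sum_sp_su_s=0$, this forces $u_s\le0$ for all $s$. Hence every $W_k$ stays at most 1.

Fix $\mu$, and write $\varphi_t=\varphi_k(\omega^t,f(\cdot|\omega^t))$. By the martingale strong law, almost surely the following holds for all $k$: if $\sum_t\varphi_t=\infty$, then

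$$
\sum_{t<T}\varphi_t\big[I(\omega_{t+1}\in B)-\mu(B|\omega^t)\big]=o\Big(\sum_{t<T}\varphi_t\Big).
$$

Take such an outcome, and suppose $\limsup_t\|g_i-\mu\|_{\omega^t}<c$. Choose $\eta$ so that this distance is eventually at most $c-2\eta$, and take any $B$. For large $t$, $\varphi_t>0$ implies $\mu(B|\omega^t)-f(B|\omega^t)\ge2\eta$. If $\sum_t\varphi_t=\infty$, the inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ gives

$$
\log W_k(\omega^T)\ge(\eta^2-o(1))\sum_{t<T}\varphi_t\to\infty,
$$

which is impossible. So $\varphi_t\to0$ for every $B$. This means $\limsup_t\|g_i-f\|_{\omega^t}\le c$, and hence $\limsup_t\|f-\mu\|_{\omega^t}\le2c$. Taking the infimum over $i$ and $c$ completes the proof. ■

Call $g$ a *Bayesian forecast* for a prior $\Pi$ on $\mathcal M$ if $\int\mu(hs)\,d\Pi=g(s|h)\int\mu(h)\,d\Pi$ for all $h$ and $s$. These forecasts form a nonempty convex set $\Gamma(\Pi)$. Its members differ only at histories of prior probability zero. With the weak topology on priors, $\Gamma$ has a closed graph.

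**Lemma 4:** If a rectangular class $\mathcal P$ violates (a), there are $\delta>0$, a prior $\Pi$ on $\mathcal P$ and $g\in\Gamma(\Pi)$ such that

$$
\int\mu\big(\|g-\mu\|_{\omega^t}>\delta\text{ infinitely often}\big)\,d\Pi(\mu)\ge\delta.
$$

**Proof:** For a given $\delta$, put

$$
e_n(g,\mu)=\mu\big(\|g-\mu\|_{\omega^t}>\delta\text{ for some }t\ge n\big).
$$

This function is jointly lower semicontinuous. Indeed, if $t$ is restricted to a finite range, it becomes a finite sum of terms $\mu(h)$ times indicators of open sets, and $e_n$ is the supremum of these sums. It follows that $e_n(g,\Pi)=\int e_n(g,\mu)\,d\Pi$ is lower semicontinuous in $(g,\Pi)$.

Call $U\subset\mathcal P$ *$\delta$-small* if there are $g$ and $n$ with $e_n(g,\mu)\le\delta$ for all $\mu\in U$. Suppose that, for each $\delta=1/k$, countably many $\delta$-small sets cover $\mathcal P$. Lemma 3, applied to all the associated forecasts, gives $f$ with

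$$
\mu\big(\limsup_t\|f-\mu\|_{\omega^t}>2/k\big)\le1/k
$$

for all $k$ and all $\mu\in\mathcal P$. This implies (a). So we can fix a $\delta$ for which there is no such cover.

Remove from $\mathcal P$ every relatively open set that is a countable union of $\delta$-small sets. Since $\mathcal P$ has a countable base, the removed part is itself such a union. The remainder $G$ is therefore nonempty and compact, and no nonempty relatively open subset of $G$ is $\delta$-small.

Let $F_n$ be the set of priors on $G$ with $e_n(g,\Pi)\le\delta$ for some, equivalently every, $g\in\Gamma(\Pi)$. It is the projection of a compact set, so it is closed. We show that it has empty interior.

Let $V$ be a nonempty convex open set of priors on $G$. It contains a prior with finite support. For any $g$, each atom of that prior can be moved an arbitrarily small distance to a point $\mu\in G$ with $e_n(g,\mu)>\delta$. This gives $\Pi_g\in V$ with $e_n(g,\Pi_g)>\delta$.

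The open sets $\{g':e_n(g',\Pi_g)>\delta\}$ cover $\mathcal M$. A partition of unity subordinate to a finite subcover yields a continuous map $\Phi:\mathcal M\to V$ with $e_n(g,\Phi(g))>\delta$ for every $g$. By the Kakutani–Fan–Glicksberg theorem, some $g$ belongs to $\Gamma(\Phi(g))$. Then $\Phi(g)\in V\setminus F_n$.

By Baire's theorem, some prior on $G$ lies in no $F_n$. Letting $n\to\infty$ in $e_n(g,\Pi)>\delta$ proves the lemma. ■

**Proof of Theorem 3:** *(a) implies (b).* By Dawid's theorem, the forecast in (a) passes every inspection almost surely under every $\mu\in\mathcal P$.

*(c) implies (a).* Suppose (a) fails, and take $\delta,\Pi,g$ from Lemma 4. Draw $\mu$ from $\Pi$ and the outcome from $\mu$, so that the outcome has distribution $g$. For $g(h)>0$, let $\rho_h$ be the conditional distribution of $\mu(\cdot|h)$ given that $h$ occurs. It is carried by $K(h)$ and has mean $g(\cdot|h)$. For other $h$, let $\rho_h$ be any distribution on $K(h)$. Put

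$$
\alpha(h)=\rho_h\{p:\|p-g(\cdot|h)\|>\delta\}.
$$

For any $L$, consider the times $t$ at which both $\|g-\mu\|_{\omega^t}>\delta$ and $\sum_{t'\le t}\alpha(\omega^{t'})\le L$. Conditioning on $\omega^t$ shows that their expected number is at most $L$. So almost surely, if $\sum_t\alpha(\omega^t)$ is finite, the distance exceeds $\delta$ only finitely often. By Lemma 4, $\sum_t\alpha(\omega^t)=\infty$ with $g$-probability at least $\delta$.

Now perform a different experiment. Independently for each $h$, draw two independent points $\nu^0(\cdot|h)$ and $\nu^1(\cdot|h)$ from $\rho_h$. By rectangularity, $\nu^0,\nu^1\in\mathcal P$. Then draw the outcome from their average $\nu$. The draws at $h$ may be postponed until $h$ is reached, so the outcome again has distribution $g$.

If the first draw at $h$ is more than $\delta$ away from the mean of $\rho_h$, its expected distance from the second exceeds $\delta$. That distance is at most 1, so it is at least $\delta/2$ with probability at least $\delta/2$. Thus, on reaching $h$ and given all earlier draws, the probability that $\|\nu^0-\nu^1\|_h\ge\delta/2$ is at least $\alpha(h)\delta/2$.

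By Lévy's conditional Borel–Cantelli lemma, this happens infinitely often with probability at least $\delta$. By Fubini's theorem, there is a fixed pair $\nu^0,\nu^1\in\mathcal P$ for which it happens infinitely often with positive $\nu$-probability. Since $\|\nu^0-\nu\|_h=\|\nu^0-\nu^1\|_h/2$, (c) fails.

*(b) implies (c).* Suppose (c) fails for $\nu^0,\nu^1$, with average $\nu$. Then for some $d\in(0,1]$, the event $J$ that $\|\nu^0-\nu^1\|_{\omega^t}\ge d$ infinitely often has probability $\gamma=\nu(J)>0$. Departing from $\nu$ could make $J$ unlikely, so we use only a sparse selection of these histories as forks.

Choose times $t_1<t_2<\cdots$ such that the events

$$
A_j=\{\|\nu^0-\nu^1\|_{\omega^t}\ge d\text{ for some }t\in[t_j,t_{j+1})\}
$$

satisfy $\nu(A_j\triangle J)\le\gamma16^{-j}$. This is possible because $\nu(A_j\setminus J)$ is small when $t_j$ is large, and $\nu(J\setminus A_j)$ is small when $t_{j+1}$ is large given $t_j$.

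Let $H^*$ be the set of histories $h$ at which $A_j$ has occurred for every $j$ with $t_{j+1}$ at most the length of $h$. Define $\mu^0,\mu^1$ as follows.

* If $h\in H^*$, its length lies in some $[t_j,t_{j+1})$, and it is the first history in that interval with $\|\nu^0-\nu^1\|_h\ge d$, they agree at $h$ with $\nu^0$ and $\nu^1$, respectively.
* At other histories in $H^*$, both agree with $\nu$.
* Outside $H^*$, they are point masses on two different states.

Every outcome has infinitely many forks, so the pair is $d$-separated.

Let $A=\bigcap_jA_j$. This is the set of outcomes that stay in $H^*$. For every $x$ we have $\mu^x(A_1)=\nu(A_1)\ge15\gamma/16$. On $(A_1\cap\cdots\cap A_j)\setminus A_{j+1}$, exactly $j$ forks occur before time $t_{j+2}$. Hence

$$
\mu^x\big((A_1\cap\cdots\cap A_j)\setminus A_{j+1}\big)\le2^j\nu(A_j\setminus A_{j+1})\le2\gamma8^{-j}.
$$

It follows that $\mu^x(A)\ge15\gamma/16-2\gamma/7>\gamma/2$ for every $x$.

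Take the inspection of Theorem 2 for this pair. Given $\zeta$, take the corresponding $x\in\{0,1\}^{\mathbb N}$. Let $\hat\mu$ agree with $\mu^x$ on $H^*$ and with $\nu$ elsewhere. The distributions $\hat\mu$ and $\mu^x$ agree on Borel subsets of $A$. So the forecast fails by margin $d/2$ with $\zeta\times\hat\mu$-probability greater than $\gamma/2$.

At each history, $\hat\mu$ agrees with $\nu^0$, $\nu^1$ or $\nu$. Wherever it uses $\nu$, substitute $\nu^0$ or $\nu^1$ according to an independent fair coin. This represents the distribution $\hat\mu$ as a mixture of members of $\mathcal P$. Under one of them, the probability of failure exceeds $\gamma/2$. Neither the inspection nor $\gamma$ depends on $\zeta$, so (b) fails. ■

## 5. Concluding Remarks

### Rejection in Finite Time

Passing is a limit property, but the inspection of Theorem 1 also yields a verdict in finite time. Reject as soon as $S_T\ge N_T/4+c$, for a fixed $c>0$. If the forecast equals the truth, $\exp(2S_T-N_T/2)$ is a supermartingale by Hoeffding's lemma, so rejection has probability at most $e^{-2c}$. At the outcomes of Theorem 1(i), almost every forecast in the lottery is rejected in finite time. The rejection date depends on the lottery, and we give no bound on it.

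### What the Inspector Must Know

The inspection uses forecasts at unrealized histories only through the probabilities in (4) and (5). These determine the dates of the warnings. The score itself involves only forecasts actually made and states actually observed. By Shmaya (2008), some use of unrealized histories is unavoidable in Theorem 1.

### Attentive Checking

KLS call a checking rule attentive if it checks on a set of periods of positive lower density, and they relate these rules to weak merging. Our inspections may check much less often. In Corollary 1 this is necessary. There is a forecast whose average next-period error tends to zero almost surely under every stationary ergodic binary process (Bailey (1976), building on the scheme of Ornstein (1978)). Such a forecast passes every attentive short-run rule. For stationary ergodic binary processes, therefore, calibration can expose ignorance and weak calibration cannot.

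### Other Tests

Theorem 3 implies that, on rectangular classes, inspections are as capable of resisting manipulation as any test that almost surely passes all merging forecasts. If (a) holds, one forecast passes all such tests. If (a) fails, there is already an inspection for which (b) fails.

### Open Questions

With $k\ge3$ states, the uniform forecast never fails by a margin above $1-1/k$, while Theorem 1 forces a margin of 1/2. We do not know the largest margin that an inspection can force. We also do not know whether (a) and (b) remain equivalent for all compact classes that are not rectangular.
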